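\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\sa}{\mathsf a}
\newcommand{\pf}{\noindent\emph{Proof.} }

\begin{document}

\centerline{\Large\bf Random threshold for linear model selection,}
\centerline{\Large\bf under dependent noise}

\tableofcontents
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\paragraph{Abstract}
In \cite{LL,KL}, the random threshold is shown to estimate the number of non-null means among $n$ independent observations with an error $O_P(\sqrt n)$, when null and non-null terms are asymptotically separated. We prove a non-asymptotic bound that requires neither independence nor separation. For Gaussian noise with correlations $\rho_{ij}$, we show that the rate is exact for every sequence of correlation matrices whose mean squared entry tends to zero. With separated means, the root-$n$ rate then holds if and only if $\sum\rho_{ij}^2=O(n\log^2n)$. When the procedure estimates the noise variance, the squares are replaced by fourth powers, and this is again exact under mild conditions. Estimating the variance can therefore gain a power of $n$ over using its true value. An application to long-memory noise gives a non-Gaussian limit law.

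\section{Introduction}

Lavielle and Lude\~na \cite{LL}, and then Keller and Lavielle \cite{KL}, study the model
\begin{equation}\label{model}
Y_i=\mu_i+\eps_i,\qquad i=1,\ldots,n,
\end{equation}
in which an unknown number $k_n^\star$ of the means are non-zero. Their random threshold (RT) discards the largest observations until the cumulative sums of the remaining ones look like those of pure noise. The number $\hat k_n$ of discarded terms estimates $k_n^\star$. Theorem~2 of \cite{KL} states that
\begin{equation}\label{rootn}
\hat k_n-k_n^\star=O_P(\sqrt n).
\end{equation}
It assumes independent errors, von Mises conditions on their distribution, a fixed proportion of non-zero means, and means so large that the two groups of observations do not overlap.

Independence is a serious restriction. The application treated in \cite{KL} is brain imaging, where the noise is spatially correlated and its variance has to be estimated. The centering used by RT is computed for an independent sample, and we know of no result on how RT behaves on correlated data.

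Other estimators of the number of non-null terms have been adapted to dependence. Jeng \cite{Jeng} extends the lower confidence bounds of \cite{MR} to arbitrary covariances and gives conditions for their consistency. These bounds are calibrated on the joint null distribution, and the refinement in \cite{BJ} takes the correlation matrix as known. Exact recovery by thresholding under dependence is studied in \cite{GS}.

The effect of correlation on an empirical distribution is also well understood. For Gaussian variables it is described by a Hermite expansion \cite{DT,Efron,AS}, of which two-sided statistics see only the even terms (see for instance \cite{Sun}). Efron \cite{Efron} identified the main effect as a random change of dispersion. Beran and Ghosh \cite{BG} and Kulik \cite{Kulik} showed that, under long memory, estimating parameters can cancel leading terms of the empirical process. We borrow both the expansion and the idea of this cancellation. They do not by themselves give the error of RT, which minimizes a supremum over trimmed samples, each with its own estimated scale. In particular, a large value of the criterion need not move its minimizer.

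This article determines the error of RT under dependence, with no change to the procedure. The upper bound rests on a deterministic fact: two nested samples cannot both look exponential unless their sizes are close. The lower bounds rest on a first-order expansion of $\hat k_n$. For a known variance, this expansion is combined with a change of measure that applies to every correlation matrix.

Section~\ref{sec:proc} recalls the procedure and Section~\ref{sec:main} states the results. Long-memory noise is discussed in Section~\ref{sec:lm} and open questions in Section~\ref{sec:conc}. The proofs are in the appendices.

\section{Random thresholding procedure}\label{sec:proc}

\subsection{Known noise distribution}

Suppose that the $|\eps_i|$ have a common survival function $\bar F$, continuous and positive on $[0,\infty)$. Their joint distribution is arbitrary. Put $\psi=-\log\bar F$, so that each $\psi(|\eps_i|)$ is a standard exponential variable. Given an integer $\kappa_n$, the procedure has the following steps.
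\begin{enumerate}
\item Sort the data as $|Y_{(1)}|\ge\cdots\ge|Y_{(n)}|$, breaking ties by index.
\item For $0\le k\le n-\kappa_n$, $N=n-k$ and $1\le j\le N$, put
\[
T_{k,j}=\sum_{i=k+1}^{k+j}\psi(|Y_{(i)}|),\qquad
B_{N,j}=\frac jN\Big(1+\sum_{i=j+1}^N\frac1i\Big).
\]
\item Compute $\eta_k=N^{-1/2}\max_{j\le N}|T_{k,j}-B_{N,j}T_{k,N}|$.
\item Let $\hat k_n$ be any minimizer of $\eta_k$, and select the $\hat k_n$ largest observations.
\end{enumerate}
This is the varying window procedure of \cite{KL}, which is our main subject. The fixed window procedure of \cite{LL} uses instead
\[
\eta_k=n^{-1/2}\max_{j\le\kappa_n}\big|T_{k,j}-(B_{N,j}/B_{N,\kappa_n})T_{k,\kappa_n}\big|.
\]
We allow $k=0$ in order to cover the case $k_n^\star=0$. This makes no difference whenever $\hat k_n\ge1$. We refer to this setting as case {\bf KD}.

\subsection{Unknown variance}

Suppose now that $\eps\sim\mathcal N(0,\sigma^2(\rho_{ij}))$, where $\sigma$ and the correlations $\rho_{ij}$ are unknown. The correlation matrix may be singular. Let $\psi$ be the transform associated with $\mathcal N(0,1)$. As in \cite[Section 3.1]{KL}, step 2 is carried out with
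\[
T_{k,j}=\sum_{i=k+1}^{k+j}\psi\big(|Y_{(i)}|/\hat\sigma(k)\big),\qquad
\hat\sigma(k)^2=\frac1{n-k}\sum_{i>k}Y_{(i)}^2 .
\]
We refer to this setting as case {\bf UV}.

\section{Dependent noise and asymptotic properties}\label{sec:main}

\subsection{Upper bound}

Let $I_0=\{i:\mu_i=0\}$, $m=|I_0|=n-k_n^\star$ and $\bar F_m(y)=m^{-1}\sum_{i\in I_0}\1\{|\eps_i|>y\}$. We use the following framework.
\begin{itemize}
\item[{\bf DF1}] For some $c>0$, $cn\le\kappa_n\le m-cn$. For the fixed window we also require $k_n^\star\le\kappa_n-cn$, so that every window contains null terms.
\item[{\bf DF2}] In case KD, $\delta\in[m^{-1/2},1]$ is such that $\operatorname{Var}\bar F_m(y)\le\delta^2\bar F(y)^{1/2}$ for all $y$.
\end{itemize}
Condition DF2 only measures the dependence, since it always holds with $\delta=1$. It holds with $\delta=m^{-1/2}$ for pairwise independent errors. It holds with $\delta=O(n^{-1/2})$ for strongly mixing errors whose mixing coefficients have summable square roots.

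For Gaussian noise and even $q$, put
\[
\delta_q=\frac1m\Big(\sum_{i,j\in I_0}\rho_{ij}^q\Big)^{1/2}.
\]
Then $m^{-1/2}\le\delta_4\le\delta_2$ and $\delta_2^2\le\delta_4$. By (\ref{herm}) below, DF2 holds with $\delta=\delta_2$. \emph{For Gaussian noise we take $\delta=\delta_2$ in case KD and $\delta=\delta_4$ in case UV.}

Let $\mathrm{Err}_n\ge|\hat k_n-k_n^\star|$ be the number of false detections plus missed detections of RT. Let
\[
\mathcal R_n=\inf_{t\ge0}\Big\{\sum_{i\in I_0}\P(|Y_i|>t)+\sum_{i\notin I_0}\P(|Y_i|\le t)\Big\}
\]
be the risk of the best deterministic threshold.

\begin{theorem}[Error of the random threshold under dependence]\label{th:up}
Assume DF1 and DF2. There is a constant $C$, depending only on $c$, such that in both cases, for both windows and for all $z\ge1$,
\[
\P\Big(\mathrm{Err}_n>z\Big\{\frac{n\delta}{\log(e/\delta)}+\mathcal R_n\Big\}\Big)\le C\,\frac{\log(ez)}z .
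\]
\end{theorem}

The asymptotic framework of \cite{KL} implies DF1 for the varying window, and gives $\delta=m^{-1/2}$. It also provides a deterministic threshold that makes no error with probability tending to one, which for independent data forces $\mathcal R_n\to0$. Theorem~\ref{th:up} therefore contains (\ref{rootn}) for the varying window.

In general, if the non-zero means satisfy $|\mu_i|\ge\alpha_n$, then $\mathcal R_n\le n\P(|\eps_1|\ge\alpha_n/2)$. For a fixed marginal distribution, $\mathrm{Err}_n/n\to0$ in probability as soon as $\delta\to0$ and $\alpha_n\to\infty$, however slowly.

\subsection{Lower bounds}

From now on we consider the varying window, under the following conditions.
\begin{itemize}
\item[{\bf DF3}] The noise is jointly Gaussian with variance $\sigma^2$, $\delta_2\to0$, and $|\mu_i|\ge2\sigma\sqrt{2\log n}$ for all $i\notin I_0$.
\item[{\bf DF4}] We have $k_n^\star\ge cn$ and $\max_i|\mu_i|=O(\sigma\sqrt{\log n})$. Moreover, for every $\vartheta>0$,
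\[
d_n(\vartheta):=\max_{i\in I_0}\#\{j\in I_0:|\rho_{ij}|>\vartheta\}=o(m\delta_4).
\]
\end{itemize}
Under DF3, $\mathcal R_n\to0$. Condition DF4 is used in case UV only. Since $m\delta_4\ge\sqrt m$, its last part holds for every stationary field whose correlations vanish at infinity.

\begin{theorem}[The rates are exact]\label{th:low}
Assume DF1 and DF3.
\begin{itemize}
\item[i)] In case KD, there is an absolute constant $\gamma>0$ such that, whatever the correlations,
\[
\liminf_n\P\Big(\hat k_n-k_n^\star\ge\gamma\,\frac{m\delta_2}{\log(1/\delta_2)}\Big)\ge\gamma .
\]
\item[ii)] In case UV, if DF4 holds, there is $\gamma>0$ such that
\[
\liminf_n\P\Big(|\hat k_n-k_n^\star|\ge\gamma\,\frac{m\delta_4}{\log n}\Big)\ge\gamma .
\]
\end{itemize}
\end{theorem}

These are statements about each given sequence of correlation matrices, not only about the least favorable one. Part i) always matches Theorem~\ref{th:up}. Part ii) matches it when $\delta_4\le n^{-a}$ for some $a>0$.

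The function $\delta/\log(e/\delta)$ is increasing, and $\log(e/\delta)=O(\log n)$. The two theorems thus give the exact range of validity of (\ref{rootn}).

\begin{corollary}[When the root-$n$ rate holds]\label{cor}
Under the assumptions of Theorem~\ref{th:low}, (\ref{rootn}) holds if and only if
\[
\sum_{i,j\in I_0}\rho_{ij}^2=O(n\log^2n)\ \text{ in case KD},\qquad
\sum_{i,j\in I_0}\rho_{ij}^4=O(n\log^2n)\ \text{ in case UV}.
\]
\end{corollary}

\subsection{First-order behavior under strong dependence}

When many weak correlations dominate, the error is governed by a single moment of the noise. Let $H_q$ be the monic Hermite polynomials, and put
\[
\bar H_q=\frac1m\sum_{i\in I_0}H_q(\eps_i/\sigma),\qquad \bar K_4=\bar H_4-3\bar H_2^2 .
\]
Thus $\bar H_2$ is the excess variance of the standardized null terms, and $\bar K_4$ is their empirical fourth cumulant, both computed about zero.

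\begin{theorem}[Expansion of the error]\label{th:exp}
Assume DF1 and DF3. There are absolute constants $\gamma_2,\gamma_4>0$ such that
\begin{align*}
(\hat k_n-k_n^\star)_+&=\frac m{\log(1/\delta_2)}\big\{\gamma_2(\bar H_2)_++o_P(\delta_2)\big\}&&\text{in case KD, if }\delta_4=o(\delta_2),\\
(\hat k_n-k_n^\star)_+&=\frac m{\log(1/\delta_4)}\big\{\gamma_4(\bar K_4)_++o_P(\delta_4)\big\}&&\text{in case UV, if }\delta_6=o(\delta_4).
\end{align*}
If $\min_{i\notin I_0}|\mu_i|/(\sigma\sqrt{\log n})\to\infty$, the left-hand sides can be replaced by $\hat k_n-k_n^\star$.
\end{theorem}

In other words, RT with a known variance mistakes an overdispersed noise sample for signal. Estimating the variance removes this effect and leaves that of the kurtosis.

\section{Application to long-memory noise}\label{sec:lm}

Index the observations by the $n$ sites of a cube of $\mathbb Z^d$, as for an image. Suppose that the noise is Gaussian with $\rho_{ij}\asymp(1+|i-j|)^{-dD}$ for some $D>0$. For any $I_0$ with $m\ge cn$, the sum $\sum_{i,j\in I_0}\rho_{ij}^q$ is of order $n^{2-qD}$ if $qD<1$, is $O(n\log n)$ if $qD=1$, and is of order $n$ if $qD>1$. Table~\ref{tab} follows from Theorems~\ref{th:up} and~\ref{th:low}.

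\begin{table}[h]
\centering
\begin{tabular}{l|ccc}
 & $D<1/4$ & $1/4<D<1/2$ & $D>1/2$\\ \hline\hline
true variance & $n^{1-D}/\log n$ & $n^{1-D}/\log n$ & $\sqrt n/\log n$\\
estimated variance & $n^{1-2D}/\log n$ & $\sqrt n/\log n$ & $\sqrt n/\log n$
\end{tabular}
\caption{\label{tab}Exact order of $\hat k_n-k_n^\star$ under DF1, DF3 and DF4. The error is $O_P$, and is not $o_P$, of each entry.}
\end{table}

By Corollary~\ref{cor}, (\ref{rootn}) holds exactly for $D\ge1/2$ with the true variance, and exactly for $D\ge1/4$ with the estimated one. For $D=1/3$, ignoring the true variance divides the order of the error by $n^{1/6}$.

Now let $d=1$, let $I_0$ be an interval, and let the noise be stationary with $\rho_{ij}\sim a|i-j|^{-D}$, $a>0$, $D<1/2$. Then $\bar H_2/(\sqrt2\delta_2)$ converges in law to a Rosenblatt variable $\mathsf R$ of unit variance \cite{Taqqu}. In case KD, with means as in the last part of Theorem~\ref{th:exp}, we obtain
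\[
\frac{\log(1/\delta_2)}{m\delta_2}\,(\hat k_n-k_n^\star)\ \longrightarrow\ \sqrt2\,\gamma_2\,\mathsf R_+\quad\text{in law}.
\]

\section{Conclusion}\label{sec:conc}

The consistency of RT does not rely on independence. For Gaussian noise its accuracy is set by the sum of squared correlations when the variance is given, and by the sum of their fourth powers when it is estimated. This supports the use of the unknown variance version on correlated data, even when the data are already standardized.

Our lower bounds concern RT itself, and we do not claim that it is optimal among all estimators. Under DF3 with $\sigma$ known, for instance, the threshold $\sigma\sqrt{2\log n}$ makes no error with probability tending to one. We have not determined whether the condition on $d_n$ in DF4 is needed, nor the exact rate of the fixed window procedure.

\appendix

\section{Preliminary results}\label{app:prel}

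Throughout, $C,c_1,c_2,\ldots$ are positive constants depending at most on $c$, and $\|\cdot\|$ is the supremum norm on $[0,1]$. The function $L(s)=s\log(e/s)$ is increasing and concave on $[0,1]$, with $L(0)=0$ and $L(1)=1$.

For Gaussian noise we take $\sigma=1$, by scale invariance. Let $\phi$ be the standard normal density. Then $\psi'$ is the normal hazard rate, which satisfies the classical bounds $y\le\psi'(y)\le y+\min(1,1/y)$ and $0<\psi''<1$. Also, $y/\psi'(y)=\int_0^\infty e^{-t-t^2/(2y^2)}dt$ is strictly increasing. So $\psi$ is convex in $y$ and strictly concave in $y^2$. It follows that, for $0\le\lambda\le1$,
\begin{equation}\label{psi}
\frac{y^2}2\le\psi(y)\le\frac{y^2}2+y,\qquad
\lambda^2\psi(y)\le\psi(\lambda y)\le\lambda\psi(y),\qquad
\psi\le y\psi'\le2\psi .
\end{equation}

\subsection{The criterion}

For an index set $A$, put $\hat\sigma_A=1$ in case KD and $\hat\sigma_A^2=|A|^{-1}\sum_AY_i^2$ in case UV. Let $x_i=\psi(|Y_i|/\hat\sigma_A)$ for $i\in A$. Let $S_A$ be the piecewise linear function on $[0,1]$ such that $|A|\,S_A(j/|A|)$ is the sum of the $j$ largest $x_i$. It is concave, and it has the standard representation
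\begin{equation}\label{dual}
S_A(s)=\inf_{u\ge0}\Big\{su+\frac1{|A|}\sum_{i\in A}(x_i-u)_+\Big\}.
\end{equation}
We write $S_N$ and $\hat\sigma_N$ when $A$ indexes the $N$ smallest $|Y_i|$, and we put $\hat N=n-\hat k_n$. The mean $S_N(1)$ is nondecreasing in $N$ in case KD. It lies in $[1/2,3/2]$ in case UV, by (\ref{psi}).

Let $s_N=1$ for the varying window and $s_N=\kappa_n/N$ for the fixed one. Put
\[
b_N=S_N(s_N)/L(s_N),\qquad \Delta_N=\sup_{s\le s_N}|S_N(s)-b_NL(s)|.
\]
We have $|B_{N,j}-L(j/N)|\le1/N$, and $L$ is within $1/N$ of its linear interpolant on the grid $j/N$. Hence
\begin{equation}\label{disc}
\eta_{n-N}=\ell_N\{\Delta_N+O(b_N/n)\},
\end{equation}
where $\ell_N=\sqrt N$ for the varying window and $\ell_N=N/\sqrt n$ for the fixed one. In both cases $c\sqrt n\le\ell_N\le\sqrt n$. So RT compares a Lorenz curve with that of the exponential law, in the spirit of the test of \cite{GG}.

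\subsection{The null sample}

Take $A=I_0$, write $\hat\sigma=\hat\sigma_{I_0}$, and define
\begin{gather*}
g(v)=\frac1m\sum_{i\in I_0}\1\{x_i>v\}-e^{-v},\qquad w^2=\int_0^\infty g(v)^2e^{v/4}dv,\\
\Gamma(s)=\int_{\log(1/s)}^\infty g(v)\,dv,\qquad \zeta=\Gamma-\Gamma(1)L .
\end{gather*}
Let $\Omega_0$ be the sure event in case KD, and the event $\{|\bar H_2|\le1/4\}$ in case UV.

\begin{lemma}\label{lem:null}
We have
\[
|\Gamma(s)-\Gamma(t)|\le2w|s-t|^{1/8},\qquad \|S_{I_0}-L\|\le2w,\qquad \|S_{I_0}-L-\Gamma\|\le Cw^{16/15}.
\]
Moreover $\P(\Omega_0^c)+\E[w\1_{\Omega_0}]\le C\delta$. The constants are absolute.
\end{lemma}

\pf Cauchy--Schwarz gives $|\Gamma(s)-\Gamma(t)|\le2w|s^{1/4}-t^{1/4}|^{1/2}$, hence the first bound. By (\ref{dual}),
\[
S_{I_0}(s)=\inf_{0<t\le1}\{s\log(1/t)+t+\Gamma(t)\}.
\]
Now $s\log(1/t)+t-L(s)\ge(s-t)^2/2$, with equality at $t=s$. This gives the second bound. It also gives
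\[
0\ge S_{I_0}(s)-L(s)-\Gamma(s)\ge\inf_{x\ge0}\{x^2/2-2wx^{1/8}\},
\]
which is the third. In case KD, DF2 yields $\E w^2\le4\delta^2$.

For Gaussian noise, put $h_q=2H_{q-1}\phi/q!$. In what follows $q$ is always even. The Hermite expansion of $\1\{|\cdot|>y\}$ gives
\begin{equation}\label{herm}
\bar F_m-\bar F=\sum_{q\ge2}\bar H_qh_q,\qquad
\E[\bar H_q\bar H_{q'}]=\1_{q=q'}\,q!\,\delta_q^2,\qquad
\sum_{q\ge2}q!\,h_q^2\le\bar F .
\end{equation}
Let $\mathbb H=L^2(\mathbb R_+,e^{y^2/4}dy)$. Since $\bar F(y)\le e^{-y^2/2}$, the sum $\sum q!\|h_q\|_{\mathbb H}^2$ is finite.

In case UV, $\hat\sigma^2=1+\bar H_2$ and $\P(\Omega_0^c)\le32\delta_2^2\le32\delta_4$. The function $v\mapsto\bar F(y/\sqrt v)$ has first and second derivatives $h_2(y)$ and $6h_4(y)$ at $v=1$. For $|v-1|\le1/4$, its third derivative is bounded by a polynomial in $y$ times $e^{-2y^2/5}$. So on $\Omega_0$ we have, in $\mathbb H$,
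\begin{equation}\label{G}
G:=\bar F_m-\bar F(\cdot/\hat\sigma)=\bar K_4h_4+\sum_{q\ge6}\bar H_qh_q+O(|\bar H_2|^3).
\end{equation}
Therefore $\E[\|G\|_{\mathbb H}\1_{\Omega_0}]\le C(\delta_4+\delta_2^2)\le C\delta_4$. Finally $g(\psi(y))=G(\hat\sigma y)$. A change of variable and (\ref{psi}) give $w\le C\|G\|_{\mathbb H}$ when $|\hat\sigma^2-1|\le1/4$. $\square$

\section{Proof of Theorem \ref{th:up}}\label{app:up}

We start with the deterministic comparison of two nested samples.

\begin{lemma}\label{lem:rigid}
Let $cn\le M<N\le n$ and $p=1-M/N$. Suppose that, for some $0\le b\le2/c$ and $b'\ge c/2$,
\[
|S_M-bL|\le W(1+b)\ \text{ on }[0,c/2],\qquad
|S_N-b'L|\le W(1+b')\ \text{ on }[0,p+c/2].
\]
Then $L(p)\le CW$.
\end{lemma}

\pf Since $L\le1$, we may assume that $W$ is smaller than any given constant. Put $\theta=1-p$ and $\lambda=\hat\sigma_M/\hat\sigma_N\le1$. In case KD, $\lambda=1$. By (\ref{psi}),
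\begin{equation}\label{nest}
\theta\lambda^2S_M(s)\le S_N(p+\theta s)-S_N(p)\le\theta\lambda S_M(s),\qquad 1-\lambda\le2S_N(p).
\end{equation}
To see the last inequality in case UV, note that $1-\lambda\le1-\theta\lambda^2=N^{-1}\sum Y_i^2/\hat\sigma_N^2$, where the sum runs over the $N-M$ additional terms.

Put $\beta=\theta\lambda b/b'$ and $L_p(s)=L(p+\theta s)-L(p)$. Dividing (\ref{nest}) by $b'$ gives
\begin{equation}\label{sand}
\lambda\beta L(s)-CW\le L_p(s)\le\beta L(s)+CW,\qquad 0\le s\le c/2 .
\end{equation}
As $p\le1-c$, the number $L_p(c/2)$ is bounded away from zero. Hence so are $\beta$ and $\lambda\ge\beta c^2/4$, say $\lambda\beta\ge c_1$.

We also have $L_p(c/2)\ge L(c/2)-L(p)$, so that $\beta\ge1-C(L(p)+W)$. In case UV the bound $S_N\le3/2$ forces $b'\le C$, and (\ref{nest}) gives $1-\lambda\le C(L(p)+W)$. In both cases, therefore,
\[
\lambda\beta\ge1-C(L(p)+W).
\]

Suppose that $s=\sqrt p\le c/2$. By concavity,
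\[
L_p(s)\le L(s)+p\log(1/s)-L(p)\le L(s)-L(p)/2 .
\]
The left inequality in (\ref{sand}) then yields $L(p)/2\le CL(\sqrt p)(L(p)+W)+CW$. This proves the lemma for $p\le p_0$, where $p_0>0$ is a small constant.

If $p>p_0$, then $L_p(s)\le s\log(1/p_0)$, and (\ref{sand}) gives
\[
s\{c_1\log(e/s)-\log(1/p_0)\}\le CW .
\]
Taking for $s$ a small constant shows that $W\ge c_2$, and the conclusion holds again. $\square$

\medskip
We now prove the theorem. Put $r=\delta/\log(e/\delta)+\mathcal R_n/n$. We may assume $zr<1$, because $\mathrm{Err}_n\le n$. We may then assume $r\le c/2$, since otherwise $z<2/c$ and the bound is trivial. Note that $1/n\le\delta\le L(r)$.

\paragraph{A reference sample.}
Put $p_1=nr/m\le1/2$. Since $mp_1>\mathcal R_n$, some threshold has risk less than $mp_1$. Lowering this threshold, we find $t$ such that
\[
\bar F(t)=p_1,\qquad \sum_{i\notin I_0}\P(|Y_i|\le t)\le mp_1 .
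\]
Let $A=\{i:|Y_i|\le t\}$, $M=|A|$ and
\[
\omega=\frac1m\sum_{i\in A\triangle I_0}\{1+\psi(|Y_i|)\}.
\]
Using the marginal distributions only, we get $\E|A\triangle I_0|\le2nr$ and $\E\omega\le3L(p_1)\le CL(r)$.

We work on $\Omega_1=\Omega_0\cap\{w+\omega\le c_3\}$, with $c_3$ small. On this event $|M-m|\le m\omega\le cn/2$. In particular $M\ge\kappa_n$, so that $k=n-M$ is admissible.

Let $P_A$ denote the average over $(|Y_i|)_{i\in A}$. Lemma~\ref{lem:null} and (\ref{psi}) give $P_{I_0}\psi\le2$. Hence, for any function $f$ with $0\le f\le\psi$,
\[
|P_Af-P_{I_0}f|\le\frac1M\Big\{\sum_{i\in A\triangle I_0}\psi(|Y_i|)+2|M-m|\Big\}\le4\omega .
\]
Apply this to $f(y)=\frac34(\psi(y/\hat\sigma)-u)_+$, for all $u\ge0$. In case UV, apply it also to $f(y)=y^2/2$. This gives $|\hat\sigma_A^2-\hat\sigma^2|\le8\omega$, so by (\ref{psi}) the change of scale multiplies each transformed value by $1+O(\omega)$. From (\ref{dual}) and Lemma~\ref{lem:null} we conclude that
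\begin{equation}\label{ref}
\|S_M-L\|\le C(w+\omega).
\end{equation}

\paragraph{Comparison with the minimizer.}
Since $\eta_{\hat k_n}\le\eta_{n-M}$, (\ref{disc}) and (\ref{ref}) give
\begin{equation}\label{hat}
\Delta_{\hat N}\le W(1+b_{\hat N}),\qquad W=C(w+\omega+1/n).
\end{equation}
We apply Lemma~\ref{lem:rigid} to the sizes $M$ and $\hat N$, with coefficient $1$ for $S_M$ and $b_{\hat N}$ for $S_{\hat N}$. Its assumptions hold in either order.
\begin{itemize}
\item If $\hat N<M$, then $S_{\hat N}(1)\le2$ and $s_{\hat N}\ge c$. Thus $b_{\hat N}\le2/c$.
\item If $\hat N>M$, then $b_{\hat N}\ge s_{\hat N}S_{\hat N}(1)\ge c/2$. We also need $p+c/2\le s_{\hat N}$. This is clear for the varying window. For the fixed one it follows from $\hat N-M\le k_n^\star+cn/2\le\kappa_n-cn/2$.
\end{itemize}
Therefore $L(|\hat N-M|/n)\le CW$ on $\Omega_1$.

Finally, $\mathrm{Err}_n\le|A\triangle I_0|+|\hat N-M|$, and $\P(\Omega_1^c)+\E[W\1_{\Omega_0}]\le CL(r)$. Markov's inequality gives
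\[
\P(\mathrm{Err}_n>znr)\le\frac4z+C\frac{L(r)}{L(zr/2)}\le C\frac{\log(ez)}z,
\]
where we used $\log(e/r)\le\log(ez)\log(e/(zr))$. $\square$

\section{First-order expansion of the estimator}\label{app:loc}

In this appendix and the next, DF1 and DF3 hold and the window is varying.

\subsection{The limiting problem}

Let $\mathcal C_0$ be the space of continuous functions on $[0,1]$ that vanish at both ends. By Lemma~\ref{lem:null} and the Arzel\`a--Ascoli theorem, on $\{w\le K\delta\}$ the function $\zeta/\delta$ lies in a compact subset of $\mathcal C_0$ that depends only on $K$.

Define a bounded operator $\mathcal J:\mathbb H\to\mathcal C_0$ by
\[
\mathcal JG(s)=\int_0^\infty\big(\1\{\bar F(y)<s\}-L(s)\big)\,G(y)\,\psi'(y)\,dy,
\]
and put $J_q=\mathcal Jh_q$. Then $\zeta=\mathcal J(\bar F_m-\bar F)$ in case KD, and $\zeta=\mathcal J[G(\hat\sigma\,\cdot)]$ in case UV.

The kernel of $G\mapsto\mathcal J[G(\lambda\,\cdot)]$ is $(\1\{\bar F(y/\lambda)<s\}-L(s))\psi'(y/\lambda)/\lambda$. As $\lambda\to1$, it converges to that of $\mathcal J$ in $L^2(e^{-y^2/4}dy)$, uniformly in $s$. So (\ref{herm}) and (\ref{G}) give
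\begin{equation}\label{zeta}
\zeta=\sum_{q\ge2}\bar H_qJ_q\ \ \text{(KD)},\qquad
\zeta=\bar K_4J_4+\sum_{q\ge6}\bar H_qJ_q+o_P(\delta_4)\ \ \text{(UV)}.
\end{equation}

Put $V=1-L$ in case KD, and $V=1-L-2J_2$ in case UV. Define $\chi$ on $(0,1]$ by $\chi(\bar F(y))=y\psi'(y)$. By (\ref{psi}), $\log(1/t)\le\chi(t)\le2\log(1/t)$. Hence
\[
2J_2(s)=(1-L(s))\int_0^s\chi-L(s)\int_s^1\chi\le L(s)(1-L(s)).
\]
In both cases, then, $V$ is continuous, $V(0)=1$, $V(1)=0$, and $V\ge(1-L)^2>0$ on $[0,1)$.

\begin{lemma}\label{lem:a}
For $\varphi\in\mathcal C_0$, the convex function $a\mapsto\|\varphi-aV\|$ has a unique minimizer $\sa(\varphi)$. The map $\sa$ is continuous, $|\sa(\varphi)|\le\|\varphi\|$, and $\sa(t\varphi)=t\,\sa(\varphi)$ for all real $t$. If $\Psi(\varphi):=\max\varphi+\min\varphi$ is non-zero, then $\sa(\varphi)$ is non-zero and has the same sign.
\end{lemma}

\pf Evaluating at $s=0$ gives $\|\varphi-aV\|\ge|a|$. So the minimizers form a non-empty interval within $[-\|\varphi\|,\|\varphi\|]$, which is $\{0\}$ if the minimum is zero.

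The norm is the larger of the two non-negative numbers $\max(\varphi-aV)$ and $\max(aV-\varphi)$. A positive maximum is attained at a point where $V>0$. So, where they are positive, the first is strictly decreasing in $a$ and the second strictly increasing. The norm thus cannot be constant and positive on an interval, which proves uniqueness. Continuity and homogeneity follow from uniqueness.

If $\Psi(\varphi)>0$, the first maximum exceeds the second at $a=0$. A small $a>0$ then lowers the norm, and $\sa(\varphi)>0$ by convexity. The other sign is symmetric. $\square$

\subsection{Reduction to the limiting problem}

\begin{lemma}\label{lem:loc}
We have
\[
(\hat k_n-k_n^\star)_+=\frac m{\log(1/\delta)}\{\sa(\zeta)_++o_P(\delta)\},\qquad
(k_n^\star-\hat k_n)_+=O_P\Big(\frac{m\delta}{\min_{i\notin I_0}\mu_i^2}\Big).
\]
Under DF4 there is also $C_1$, independent of $n$, such that
\[
|\hat k_n-k_n^\star|\ge\frac m{C_1\log n}\{|\sa(\zeta)|-o_P(\delta)\}.
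\]
\end{lemma}

\pf By a union bound, $\max_i|\eps_i|<\sqrt{2\log n}$ with probability tending to one. We work on this event and on $\Omega_0$. The null terms are then the $m$ smallest, and $|Y_i|\ge|\mu_i|/2$ for the others.

Put $y_i=|Y_i|/\hat\sigma$ and $p_N=|N-m|/m$. Let $\mathcal D_N$ be the set of indices removed or added in passing from the $m$ smallest to the $N$ smallest terms, and put
\[
a_N=\operatorname{sign}(m-N)\,\frac1m\sum_{i\in\mathcal D_N}\psi(y_i).
\]

\paragraph{Step 1: localization.}
Theorem~\ref{th:up} gives $L(p_{\hat N})=O_P(\delta)$. We check that $a_{\hat N}=O_P(\delta)$.

If $\hat N\le m$, then $a_{\hat N}=S_m(p_{\hat N})\le L(p_{\hat N})+2w$. If $\hat N>m$, put $p=1-m/\hat N$. In (\ref{hat}) we now have $W=O_P(\delta)$. By (\ref{hat}) and (\ref{nest}),
\[
S_{\hat N}(p)\le(L(p)+W)(1+b_{\hat N}),\qquad b_{\hat N}\le S_{\hat N}(p)+S_m(1).
\]
Hence $S_{\hat N}(p)=O_P(\delta)$. By (\ref{nest}), $\hat\sigma/\hat\sigma_{\hat N}\to1$ in probability, and (\ref{psi}) gives $a_{\hat N}=O_P(\delta)$.

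We may therefore fix large constants $K$ and $K'$, assume $w\le K\delta$, and consider only the $N$ such that $L(p_N)\le K'\delta$ and $|a_N|\le K'\delta$. For these, $p_N=O(\delta/\log(1/\delta))$. The remainders in Steps 2 and 3 are deterministic, and uniform in these $N$ and in $s$.

\paragraph{Step 2: the criterion near $N=m$.}
We show that
\begin{equation}\label{local}
m^{-1/2}\eta_{n-N}=\|\zeta-a_NV\|+o(\delta).
\end{equation}
Put $\Lambda_N=S_N-S_N(1)L$. Let $\tilde S_N$ and $\tilde\Lambda_N$ be the same functions computed with the scale $\hat\sigma$ instead of $\hat\sigma_N$.

Let $N_1\le N_2$ be the numbers $N$ and $m$ in increasing order, and $d=N_2-N_1$. Let $T_1,T_2$ be the interpolated sums of the largest $\psi(y_i)$ in the two samples. Then $T_2(x+d)=m|a_N|+T_1(x)$, so that
\[
T_2(sN_2)-T_1(sN_1)=m|a_N|-\big[T_2(sN_2+(1-s)d)-T_2(sN_2)\big].
\]
By concavity, the bracket lies between $0$ and $\min\{m|a_N|,\ dT_2(N_2)/(sN_2)\}$. Lemma~\ref{lem:null} gives $\Lambda_m=\zeta+o(\delta)$, and we obtain
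\[
\tilde\Lambda_N=\zeta-a_N(1-L)+a_N\beta_N+o(\delta),\qquad 0\le\beta_N\le1,\quad |a_N|\beta_N(s)\le Cp_N/s .
\]

In case UV we must also change the scale. By (\ref{psi}) and Cauchy--Schwarz,
\[
0\le|a_N|-\frac1{2m}\sum_{\mathcal D_N}y_i^2\le\frac1m\sum_{\mathcal D_N}y_i\le\sqrt{2p_N|a_N|}=o(\delta).
\]
Since $\sum_{I_0}y_i^2=m$, this gives $\hat\sigma/\hat\sigma_N=1+a_N+o(\delta)$. As $\psi''$ is bounded, Taylor's formula yields
\[
S_N(s)=\tilde S_N(s)+a_N\int_0^s\chi_N+o(\delta),
\]
where $\chi_N$ is the decreasing rearrangement on $(0,1)$ of the $N$ values $y_i\psi'(y_i)$. The empirical law of these $y_i$ converges weakly to that of $|\mathcal N(0,1)|$, because $w$ and $p_N$ tend to zero. Its second moment tends to $1$. So $\chi_N\to\chi$ in $L^1(0,1)$, and $\Lambda_N=\tilde\Lambda_N+2a_NJ_2+o(\delta)$.

In both cases, therefore,
\[
\Lambda_N=\zeta-a_NV+a_N\beta_N+o(\delta).
\]
Let $s_0=(\log(1/\delta))^{-1/2}$. On $[s_0,1]$ the term $a_N\beta_N$ is $o(\delta)$. On $[0,s_0]$ we have $\zeta=o(\delta)$ and $V=1+o(1)$. On this closed interval, then, $|\Lambda_N|\le|a_N|+o(\delta)$ and $|\zeta-a_NV|=|a_N|+o(\delta)$. Both suprema are thus attained on $[s_0,1]$, up to $o(\delta)$. Together with (\ref{disc}), this proves (\ref{local}).

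\paragraph{Step 3: minimization.}
For $N\le m$, Lemma~\ref{lem:null} gives
\begin{equation}\label{aN}
a_N=S_m(p_N)=L(p_N)+o(\delta)=p_N\log(1/\delta)+o(\delta).
\end{equation}
The last equality holds because $L(p)-p\log(1/\delta)=\delta L(p/\delta)$. Since $\delta\ge m^{-1/2}$, some $N\le m$ satisfies $a_N=\sa(\zeta)_++o(\delta)$, provided $K'$ is large compared with $K$. So by (\ref{local}),
\[
\|\zeta-a_{\hat N}V\|\le\|\zeta-\sa(\zeta)_+V\|+o(\delta).
\]
Let $(\varphi,a)$ be any limit point of $(\zeta/\delta,a_{\hat N}/\delta)$. If $\sa(\varphi)\ge0$, then $a=\sa(\varphi)$ by uniqueness. If $\sa(\varphi)<0$, the norm is strictly increasing on $[0,\infty)$, so $a\le0$. By compactness,
\[
(a_{\hat N})_+=\sa(\zeta)_++o(\delta),
\]
and (\ref{aN}) gives the first claim.

A non-null term has $\psi(y_i)\ge\mu_i^2/10$. With Step 1, this gives the second claim.

Under DF4, all terms satisfy $\psi(y_i)\le C_1\log n$. There are at least $cn$ non-null terms, each with $\psi(y_i)\ge\frac45\log n$. Any negative number of order $\delta$ is therefore within $o(\delta)$ of some $a_N$ with $p_N=O(\delta/\log n)$, and hence with $L(p_N)=O(\delta)$. The argument above now gives $a_{\hat N}=\sa(\zeta)+o(\delta)$. The third claim follows from $m|a_{\hat N}|\le C_1|\hat N-m|\log n$. $\square$

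\section{Proofs of Theorems \ref{th:low} and \ref{th:exp}}\label{app:low}

\subsection{Positivity, and proof of Theorem \ref{th:exp}}

Let $Z\sim\mathcal N(0,1)$ and $X=\psi(|Z|)$. Define
\[
f_s(x)=(x-\log(1/s))_+-s-L(s)(x-1),\qquad A_s(\nu)=\E f_s(\psi(|Z+\nu|)).
\]
Then $J_q(s)=\E[f_s(X)H_q(Z)]/q!$. In case KD, $\zeta(s)=m^{-1}\sum_{I_0}f_s(\psi(|\eps_i|))$.

\begin{lemma}\label{lem:pos}
The functions $J_2$ and $J_4$ are positive on $(0,1)$. Moreover $A_s(\nu)\ge0$ for all $s$ and $\nu$, and $A_{1/2}(\nu)\ge c_0\nu^2$ for an absolute constant $c_0>0$.
\end{lemma}

\pf We use the classical argument of counting sign changes. Let $0<s<1$. Direct integration gives $\E f_s(X)=\E[Xf_s(X)]=0$. The convex function $f_s$ must then change sign twice, with pattern $+,-,+$. A strictly convex function, minus its chord through these two points, has the same pattern. Since $Z^{2l}$ is a strictly convex function of $X$, we get $\E[f_s(X)Z^{2l}]>0$ for all $l\ge1$. Hence $J_2(s)>0$, and
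\[
A_s(\nu)=e^{-\nu^2/2}\,\E[f_s(X)\cosh(\nu Z)]>0\qquad(\nu\ne0).
\]
The ratio $A_{1/2}(\nu)/\nu^2$ tends to $J_2(1/2)$ at zero and to $(1-L(1/2))/2$ at infinity. It is thus bounded away from zero.

For $J_4$, put $\Theta(y)=\int_y^\infty H_3\phi\psi'$ and $b=-\Theta(0)$. Then
\[
12J_4(\bar F(y))=\Theta(y)+bL(\bar F(y)).
\]
On $(0,\infty)$, $H_3(y)=y^3-3y$ has the sign of $y-\sqrt3$. Since $\psi'(y)/y$ is strictly decreasing and $\int_0^\infty yH_3\phi=0$, we have $b>0$. Since $\psi'$ is increasing,
\[
\Theta(y)\ge\psi'(\sqrt3)\int_y^\infty H_3\phi=\psi'(\sqrt3)(y^2-1)\phi(y).
\]
This proves positivity for $y\ge1$. At $y=0$ it gives $b\le4/\sqrt{6\pi}<1$. Finally, $12J_4(\bar F(y))$ vanishes at $y=0$, and its derivative on $(0,1]$ is
\[
\phi(y)\{(3-y^2)y\psi'(y)-2b\psi(y)\}\ge2(1-b)\phi(y)\psi(y)>0.\qquad\square
\]

Under the assumptions of Theorem~\ref{th:exp}, (\ref{herm}) and (\ref{zeta}) give $\zeta=\bar H_2J_2+o_P(\delta)$ in case KD and $\zeta=\bar K_4J_4+o_P(\delta)$ in case UV. Put $\gamma_2=\sa(J_2)$ and $\gamma_4=\sa(J_4)$, each computed with the function $V$ of its own case. They are positive by Lemmas~\ref{lem:a} and~\ref{lem:pos}. The theorem follows from Lemma~\ref{lem:loc}, since $\zeta/\delta$ is tight and $\sa$ is continuous and homogeneous. $\square$

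\subsection{Proof of Theorem \ref{th:low} for a known variance}

On a compact subset of $\{\Psi\ge1\}$, the map $\sa$ has a positive minimum. By Lemmas~\ref{lem:null} and~\ref{lem:loc}, it is therefore enough to bound $\P(\Psi(\zeta)\ge\delta)$ below by an absolute constant. We perturb the noise so that this event becomes likely, at a bounded cost in entropy.

Let $R=(\rho_{ij})_{i,j\in I_0}$, so that $\|R\|_{\rm op}\le\|R\|_F=m\delta$. For $t\ge1$, let $\nu\sim\mathcal N(0,t^2R^2/\|R\|_F)$ be independent of $\eps$. Then $\E\nu_i^2=t^2\beta_i$, where
\[
\beta_i=\frac{(R^2)_{ii}}{\|R\|_F}\le\frac{\|R\|_{\rm op}}{\|R\|_F}\le1,\qquad\sum_i\beta_i=m\delta .
\]
Let $\zeta^\nu$ be the function $\zeta$ computed from $\eps+\nu$, and $\tilde\zeta=\zeta^\nu-\E[\zeta^\nu\mid\nu]$. The conditional mean at $s$ is $m^{-1}\sum_iA_s(\nu_i)$. So Lemma~\ref{lem:pos} gives
\begin{equation}\label{drift}
\Psi(\zeta^\nu)\ge c_0|\nu|^2/m-2\|\tilde\zeta\| .
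\end{equation}

\paragraph{The fluctuation.}
We have $\tilde\zeta=\mathcal J\tilde G$, where $\tilde G(y)$ is the conditionally centered average of the indicators $\1\{|\eps_i+\nu_i|>y\}$. By Cauchy--Schwarz,
\[
\|\tilde\zeta\|^2\le\Big(\int_0^\infty|\tilde G|(1+y)\,dy\Big)^2\le2\int_0^\infty\tilde G^2(1+y)^{7/2}dy .
\]
Given $\nu$, the $i$th indicator has first Hermite coefficient $e_i(y)=\phi(y-\nu_i)-\phi(y+\nu_i)$. Its variance satisfies $v_i(y)\le e^{-(y-|\nu_i|)^2/2}$. Separating the first Hermite term from the others gives
\begin{align*}
\E[\tilde G(y)^2\mid\nu]&\le\frac1{m^2}\Big\{\|R\|_{\rm op}\sum_ie_i^2+\sum_{i,j}\rho_{ij}^2\sqrt{v_iv_j}\Big\}
\le\frac\delta m\sum_i(e_i^2+\beta_iv_i).
\end{align*}
The integral of $e_i^2(1+y)^{7/2}$ is at most $C(\nu_i^2+|\nu_i|^{7/2})$. That of $v_i(1+y)^{7/2}$ is at most $C(1+|\nu_i|^{7/2})$. As $\beta_i\le1\le t$, the $i$th term contributes at most $Ct^{7/2}\beta_i$ in expectation. Thus
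\[
\E\|\tilde\zeta\|^2\le Ct^{7/2}\delta^2,
\]
with $C$ absolute.

\paragraph{The change of measure.}
We have $\E|\nu|^2=t^2m\delta$ and $\E|\nu|^4\le3(\E|\nu|^2)^2$. By the Paley--Zygmund inequality, $|\nu|^2\ge t^2m\delta/2$ with probability at least $1/12$. By Markov's inequality, $\|\tilde\zeta\|\le Ct^{7/4}\delta$ with probability at least $23/24$. Since $7/4<2$, (\ref{drift}) shows that
\[
\P(\Psi(\zeta^\nu)\ge\delta)\ge1/24
\]
for a large enough absolute constant $t$.

Let $\lambda_j$ be the eigenvalues of $R$, and $x_j=t^2\lambda_j/\|R\|_F$. The Kullback--Leibler divergence of the law of $(\eps_i+\nu_i)_{i\in I_0}$ from that of $(\eps_i)_{i\in I_0}$ is
\[
\frac12\sum_j\{x_j-\log(1+x_j)\}\le\frac14\sum_jx_j^2=\frac{t^4}4 .
\]
For any event $E$ and probabilities $Q,P$, we have $Q(E)\log(1/P(E))\le\mathrm{KL}(Q\|P)+\log2$. Hence $\P(\Psi(\zeta)\ge\delta)\ge2^{-24}e^{-6t^4}$. $\square$

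\subsection{Proof of Theorem \ref{th:low} for an estimated variance}

By the same compactness argument and the last claim of Lemma~\ref{lem:loc}, it is enough to show that $\Psi(\zeta/\delta_4)$ does not tend to zero in probability along any subsequence. Suppose that it does.

Put $\xi_2=\bar H_2/\sqrt{\delta_4}$, and $\xi_q=\bar H_q/\delta_4$ for $q\ge4$. Each $\xi_q$ is bounded in $L^2$, hence in every $L^p$ by hypercontractivity. After a further extraction, the $\xi_q$ converge jointly in law to variables $\xi_q^\infty$, and $\E\xi_q^2\to v_q$. The tails of the series (\ref{zeta}) are uniformly small, by (\ref{herm}). So $\zeta/\delta_4$ converges in law in $\mathcal C_0$ to
\[
\zeta^\infty=\big(\xi_4^\infty-3(\xi_2^\infty)^2\big)J_4+\xi_6^\infty J_6+\sum_{q\ge8}\xi_q^\infty J_q,
\]
and $\Psi(\zeta^\infty)=0$ almost surely.

\paragraph{First case: $v_6=0$.}
Then $v_q=0$ for all $q\ge6$. Since $\Psi(J_4)>0$, we must have $\xi_4^\infty=3(\xi_2^\infty)^2\ge0$ almost surely. This is impossible, because $\xi_4^\infty$ has mean $0$ and variance $24$.

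\paragraph{Second case: $v_6>0$.}
Jensen's inequality, with weights proportional to $\rho_{ij}^4$, gives $\delta_q/\delta_4\ge(\delta_6/\delta_4)^{(q-4)/2}$ for $q\ge6$. So $v_q>0$ for all these $q$.

We claim that the $\xi_q^\infty$, $q\ge8$, are independent Gaussian variables, independent of $(\xi_2^\infty,\xi_4^\infty,\xi_6^\infty)$. We use the characteristic function method of \cite{NO}; see \cite{NNP} for related results on asymptotic independence.

Write $\eps_i=\langle u_i,\mathbf g\rangle$, with unit vectors $u_i$ and a standard Gaussian vector $\mathbf g$, and put $\tau=m\delta_4$. Each $\xi_q$ is a multiple Wiener integral of order $q$ whose kernel $U_q$ has bounded norm. For $q\ge4$, $U_q=\tau^{-1}\sum_{I_0}u_i^{\otimes q}$. Let $r_i=\sum_{k\in I_0}\rho_{ik}^4$. Then $\sum_ir_i=\tau^2$ and $r_i=\tau\langle u_i^{\otimes4},U_4\rangle\le\tau$.

For $q\ge8$ and $1\le l\le q/2$, the contraction of order $l$ satisfies
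\begin{align*}
|U_q\otimes_lU_q|^2&=\tau^{-4}\sum_{i,j,i',j'}\rho_{ij}^l\rho_{i'j'}^l\rho_{ii'}^{q-l}\rho_{jj'}^{q-l}
\le\tau^{-4}\sum_{i,j}|\rho_{ij}|r_ir_j\le\vartheta+\frac{d_n(\vartheta)}\tau .
\end{align*}
The first sum is unchanged by $l\mapsto q-l$. By DF4, all the contractions with $1\le l<q$ thus tend to zero. Next,
\[
|U_q\otimes_lU_{q'}|^2=\langle U_q\otimes_{q-l}U_q,\ U_{q'}\otimes_{q'-l}U_{q'}\rangle .
\]
So the mixed contractions with $l\ge1$ tend to zero too, when $q\ne q'$ and $\max(q,q')\ge8$.

By the product formula \cite[Chapter 2]{NP}, $\langle\nabla\xi_q,\nabla\xi_{q'}\rangle$ is a fixed linear combination of the multiple integrals of $U_q\otimes_lU_{q'}$, $1\le l\le\min(q,q')$. For $q\ge8$ it therefore converges in $L^2$ to $\1_{q=q'}\,qv_q$. Gaussian integration by parts gives $\E[\xi_qf]=q^{-1}\E\langle\nabla\xi_q,\nabla f\rangle$. Apply this to $f=\exp(\mathrm i\sum t_{q'}\xi_{q'})$, the sum being finite. The limiting characteristic function $\Phi$ then satisfies $\partial\Phi/\partial t_q=-v_qt_q\Phi$ for each $q\ge8$, which proves the claim.

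The support of the Gaussian series $\sum_{q\ge8}\xi_q^\infty J_q$ is the closed linear span $\mathcal V$ of the $J_q$, $q\ge8$. By independence and the continuity of $\Psi$, there is $\varphi_0$ such that $\Psi(\varphi_0+\varphi)=0$ for all $\varphi\in\mathcal V$. Replacing $\varphi$ by $t\varphi$, dividing by $t$ and letting $t\to\infty$, we get
\begin{equation}\label{bal}
\Psi=0\quad\text{on }\mathcal V .
\end{equation}

On the other hand, the $J_q$, $q\ge2$, span a dense subspace of $\mathcal C_0$. Indeed, let $\varphi$ be smooth with compact support in $(0,1)$, and put $k(x)=e^x\frac{d^2}{dx^2}\varphi(e^{-x})$. Integration by parts gives $\varphi(s)=\E[f_s(X)k(X)]$. Now $k(X)$ is a bounded, even and centered function of $Z$, and $\sup_s\E f_s(X)^2<\infty$. The Hermite expansion of $k(X)$ thus expresses $\varphi$ as a uniformly convergent series in the $J_q$.

It follows that $\mathcal V$ has codimension at most three in $\mathcal C_0$. Take non-negative functions $\varphi_j\in\mathcal C_0$ of norm one, with disjoint supports. They converge weakly to zero, so their images in the finite-dimensional space $\mathcal C_0/\mathcal V$ converge to zero in norm. But $\Psi(\varphi_j)=1$ and $\Psi$ is Lipschitz, which contradicts (\ref{bal}). $\square$

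\end{document}
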